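# The best possible Gumbel approximation for extreme eigenvalues of non-Hermitian random matrices in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times n$ real Ginibre matrix, or a complex i.i.d. matrix whose entries have all moments and match the complex Ginibre entries to second order. Let $\sigma_i$ be its eigenvalues and $h$ a norm on the plane, or more generally a gauge, invariant under conjugation if $X$ is real. We find the smallest Kolmogorov and $W_1$ distances from $\max_i h(\sigma_i)$ to the Gumbel law over all scaling constants. They are $(\kappa+o(1))/\log n$ for the spectral radius and $(2\kappa+o(1))/\log n$ for the rightmost eigenvalue, with an explicit $\kappa$ for each distance. Every other gauge lies between these two, outside a set of dimensions of logarithmic density zero. The exceptional set cannot be removed. The Gumbel law holds for all $C^\infty$ norms, but for each finite $k$ it fails for some $C^k$ norm, and we identify all subsequential limit laws. For other $C^k$ norms the error is polynomially small along a subsequence.

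**AMS Classification Subjects 2020:** 60G70, 60B20, 60F05

## 1. Introduction

Throughout, $X$ is an $n\times n$ matrix whose entries are independent copies of $n^{-1/2}\xi$, and $\sigma_1,\dots,\sigma_n$ are its eigenvalues. We write $\Lambda(x)=e^{-e^{-x}}$ and always work under the following assumption.

**Assumption 1.1.** Either ($\beta=1$) $\xi$ is a standard real Gaussian variable, or ($\beta=2$) $\xi$ is a complex variable with all moments finite, $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=1$.

We first recall what is known. For Ginibre matrices, the Gumbel limit of $\max_i|\sigma_i|$ is due to Rider [18] and Rider and Sinclair [19]. That of $\max_i\Re\sigma_i$ is due to Bender [3] and Akemann and Phillips [1], and an error bound was given in [6]. Cipolloni, Erdős and Xu [8] proved that both limits are universal for complex entries.

With the classical scaling constants, the Kolmogorov and $W_1$ distances to $\Lambda$ have exact order $\log\log n/\log n$. Ma and Meng [15] showed this for the complex Ginibre spectral radius. Hu and Ma [13] treated both statistics under Assumption 1.1, and observed for Ginibre matrices that other scaling constants reduce the Kolmogorov distance to order $1/\log n$. Rates for prescribed scalings have since been found for Ginibre products and radial Coulomb gases [16, 17]. For maxima of independent normal variables, Hall [12] proved that no scaling beats the order $1/\log n$; see also [10].

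The results of [13] show that the error depends both on the scaling and on the statistic. We ask how far it can be lowered when both are free.

Call $h:\mathbb C\to\mathbb R$ a *gauge* if it is convex, $h(tz)=th(z)$ for $t\ge0$, and $\max_{|z|=1}h(z)=1$. **When $\beta=1$ we also require $h(\bar z)=h(z)$.** Examples are $|z|$, $\Re z$, and the norms on $\mathbb R^2$ normalized in this way. Smoothness of a gauge always means smoothness away from $0$. Put
$$H_n=\max_i h(\sigma_i),\qquad \Delta_{n,p}(h)=\inf_{a>0,\ b\in\mathbb R}\big\|\mathbb P(a(H_n-b)\le \cdot\,)-\Lambda\big\|_{L^p(\mathbb R)} .$$
Here $p=\infty$ gives the Kolmogorov distance and $p=1$ the $W_1$ distance. Define
$$g(\theta)=1-h(e^{i\theta}),\qquad m(\varepsilon)=\frac{|\{\theta\in[0,2\pi):g(\theta)\le\varepsilon\}|}{2\pi},\qquad \gamma_n=\log\big(n\,m(n^{-1/2})^2\big),$$
and
$$\kappa_p=\min_{\alpha,b\in\mathbb R}\Big\|\Big(\frac{x^2}2+\alpha x+b\Big)\Lambda'(x)\Big\|_{L^p(\mathbb R)}>0 .$$
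Numerically, $\kappa_\infty\approx0.13$ and $\kappa_1\approx0.71$. By (2.3) below, $\frac12\log n-2\le\gamma_n\le\log n$.

**Theorem 1.** *For every gauge $h$ there is a set $E\subset\mathbb N$ with*
$$\sum_{n\in E,\ n\le N}\frac1n=O\big(\sqrt{\log N}\,(\log\log N)^2\big)$$
*such that, for $p\in\{1,\infty\}$,*
$$\Delta_{n,p}(h)=\frac{\kappa_p+o(1)}{\gamma_n}\qquad(n\to\infty,\ n\notin E).$$
*In particular, $\limsup_n\Delta_{n,p}(h)\log n\ge\kappa_p$ for every gauge.*

*If $m(\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\to0$, one can take $E=\emptyset$, and $\gamma_n\sim(1-\alpha)\log n$. Thus, along all $n$,*
$$\Delta_{n,p}(|\cdot|)=\frac{\kappa_p+o(1)}{\log n},\qquad \Delta_{n,p}(\Re)=\frac{2\kappa_p+o(1)}{\log n}.$$

Outside $E$, the two classical statistics are therefore the best and the worst of all gauges. On $E$, even the limit law can change. Call a nondegenerate distribution a *limit law of $h$* if it is the weak limit of $a_j(H_{n_j}-b_j)$ for some $n_j\to\infty$, $a_j>0$ and $b_j$. For a probability measure $\nu$, set
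$$\Lambda_\nu(x)=\exp\Big(-\int e^{-xy}\,\nu(dy)\Big),\qquad c_k=\sqrt{1-1/k}.$$
For $\nu$ on $[c_2,1]$, this law is of Gumbel type only if $\nu$ is a point mass, since otherwise $\log\int e^{-xy}\nu(dy)$ is strictly convex.

**Theorem 2.** *Let $k\ge2$ be an integer.*

1. *Every limit law of a gauge is, up to an affine change of variable, $\Lambda_\nu$ with $\nu$ supported in $[1/\sqrt2,1]$. For a $C^k$ gauge, $\nu$ can be taken on $[c_k,1]$.*
2. *There is a single $C^k$ norm for which every $\Lambda_\nu$ with $\nu$ on $[c_k,1]$ is a limit law. For this norm, no affine rescaling of $H_n$ converges to a nondegenerate law.*
3. *For every $C^\infty$ gauge, $\Delta_{n,\infty}(h)\to0$.*

**Theorem 3.**

1. *For every $k\ge2$ there are a $C^k$ norm $h$ and $c>0$ such that $\Delta_{n,1}(h)+\Delta_{n,\infty}(h)\le n^{-c}$ for infinitely many $n$.*
2. *For every sequence $\varepsilon_n\to0$ there is a $C^\infty$ norm with $\Delta_{n,\infty}(h)\ge\varepsilon_n$ for infinitely many $n$.*
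3. *If $X$ is a real or complex Ginibre matrix, every gauge has $\Delta_{n,\infty}(h)\ge n^{-10}$ for all large $n$.*

The exponents in Theorem 3 are not optimized. To our knowledge, Theorem 1 is new even for the complex Ginibre spectral radius, and general gauges have not been studied before.

From now on $L=\log n$ and $n$ is large. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and put
$$\psi(y)=\int_y^\infty\bar\Phi(v)\,dv,\qquad u(\theta)=2\sqrt n\,g(\theta),\qquad V_n=2\sqrt n\,(H_n-1),$$
$$N_n(s)=\frac{\beta\sqrt n}{4\pi}\int_0^{2\pi}\psi(s+u(\theta))\,d\theta .$$
All three theorems rest on the following estimate.

**Proposition 1.** *Uniformly over all gauges,*
$$\sup_{s\in\mathbb R}\big|\mathbb P(V_n\le s)-e^{-N_n(s)}\big|\lesssim n^{-1/20}.$$

Here is the idea of the proofs. A Gumbel law corresponds to an affine $\log N_n$. Near the point where $N_n=1$, the second derivative of $\log N_n$ is close to $-1+\operatorname{Var}u(\theta)$, where $\theta$ models the direction of the extreme eigenvalue. The term $-1$ produces the lower bound. The variance can cancel or exceed it only if $m$ drops sharply near the scale $n^{-1/2}$. Convexity of $h$ permits such drops, but only at few scales.

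Section 2 proves Proposition 1 for Ginibre matrices, and Section 3 deduces Theorem 1 from it. Section 4 extends Proposition 1 to i.i.d. entries. Section 5 proves Theorems 2 and 3.

## 2. Preparation work

### 2.1. Elementary estimates

We have $\psi''=\varphi$, $|\psi'|\le1$, and $\psi=\varphi J$ with $J(y)=\int_0^\infty xe^{-xy-x^2/2}dx$. The function $J$ is decreasing. Moreover, $-(\log J)'$ and $(\log J)''$ are the mean and variance of the density proportional to its integrand. With $q=-\psi'/\psi$, it follows that
$$\psi(y)\asymp y^{-2}e^{-y^2/2},\qquad q(y)=y+O(y^{-1}),\qquad q'(y)=1+O(y^{-2})\qquad(y\ge1),\tag{2.1}$$
$$\psi(y+w)\le\psi(y)\,e^{-yw-w^2/2}\qquad(w\ge0).\tag{2.2}$$

A gauge is subadditive and satisfies $h(z)\le|z|$, so it is $1$-Lipschitz. If $h(e^{i\theta_0})=1$, a supporting linear functional at $e^{i\theta_0}$ has norm at most $1$ and equals $1$ there. Hence $h(z)\ge\Re(e^{-i\theta_0}z)$ and $g(\theta)\le(\theta-\theta_0)^2/2$. Therefore
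$$m(\varepsilon)\ge\sqrt{2\varepsilon}/\pi\quad(0<\varepsilon\le1),\qquad n^{1/4}\psi(s+1)\lesssim N_n(s)\le\sqrt n\,\psi(s).\tag{2.3}$$
The function $N_n$ is convex and decreases from $\infty$ to $0$. Define $s_n$ by $N_n(s_n)=1$. Then
$$(2^{-1/2}-o(1))\sqrt L\le s_n\le\sqrt L.\tag{2.4}$$

For the far tails we use [2, Theorems 2.1 and 2.3, Remarks 2.2 and 2.5]. For any $\epsilon,D>0$, with probability $1-O(n^{-D})$,
$$\max_i|\sigma_i|<1+n^{-1/2+\epsilon}\quad\text{and}\quad\min_i|\sigma_i-e^{i\theta_0}|\le n^{-1/2+\epsilon}.\tag{2.5}$$

**Lemma 2.1.** *Let $F$ be the distribution function of $Z=a(V_n-b)$, where $1\le a\le L$ and $|b|\le L$. Let $G$ be a distribution function with $G(-x)\le e^{-x/2}$ and $1-G(x)\le e^{-x/2}$ for $x>0$. For each fixed $\epsilon>0$,*
$$\|F-G\|_1\le2n^\epsilon\|F-G\|_\infty+O(1/n).$$

*Proof.* By (2.5), $\mathbb P(|Z|>n^\epsilon)=O(n^{-D})$ for every $D$. Since $H_n^2\le\sum|x_{ij}|^2$, we have $\mathbb EZ^2\lesssim n^3$. Cauchy–Schwarz gives $\mathbb E|Z|\mathbf 1_{|Z|>n^\epsilon}=O(1/n)$. Together with the tail bound on $G$, this controls the integral over $|x|>n^\epsilon$. ∎

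Since $N_n(2\sqrt L)\le1/n$, monotonicity reduces Proposition 1 to those $s$ with
$$N_n(s)\le L,\qquad s\le2\sqrt L.\tag{2.6}$$
By (2.3), such $s$ satisfy $s\ge(2^{-1/2}-o(1))\sqrt L$. Fix one, and set
$$t=1+\frac s{2\sqrt n},\qquad\Omega=\{h>t\},\qquad v=2\sqrt n(|z|-1),\qquad \varrho(z)=ne^{-n(|z|^2-1-\log|z|^2)} .$$
Then $V_n\le s$ exactly when $\Omega$ contains no eigenvalue. For $z=|z|e^{i\theta}$,
$$2\sqrt n\,(h(z)-t)=v\,(1-g(\theta))-s-u(\theta).\tag{2.7}$$
In particular $v>s+u$ on $\Omega$. We have $\varrho\le ne^{-v^2/4}$ everywhere, and $\varrho\lesssim ne^{-v^2/2}$ for $0\le v\le n^{1/6}$. Also $e^{-y^2/2}\lesssim L\psi(y)+n^{-2}$ for $y\ge1$. Thus (2.6) gives
$$\sqrt n\int_0^{2\pi}e^{-(s+u(\theta))^2/2}d\theta\lesssim L^2,\qquad\int_\Omega\varrho\,d^2z\lesssim L^2.\tag{2.8}$$
Finally, uniformly in $w\in\mathbb C$,
$$\int_{|z|>t}\varrho(z)\Big(\frac1{1+\sqrt n|z-w|}+\frac1{1+\sqrt n|\Im z|}\Big)d^2z\lesssim Le^{-s^2/4}\le n^{-1/8+o(1)},\tag{2.9}$$
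because the angular integral of the bracket is $O(L/\sqrt n)$.

### 2.2. The complex Ginibre case

We follow the Fredholm determinant approach of [19, 6, 13]. The eigenvalues form a determinantal process with kernel
$$K(z,w)=\frac n\pi e^{-n(|z|^2+|w|^2)/2}\sum_{l<n}\frac{(nz\bar w)^l}{l!}.$$

**Lemma 2.2.** *For $|z|,|w|\ge1$,*
$$|K(z,w)|^2\lesssim\frac{\varrho(z)\varrho(w)}{(1+\sqrt n|z-w|)^2}.\tag{2.10}$$
*Moreover, $\frac\beta2\int_\Omega K(z,z)\,d^2z=N_n(s)+O(L^4/\sqrt n)$.*

*Proof.* Put $\zeta=z\bar w$. The sum in $K$ has modulus at most $e^n|\zeta|^n$. Its coefficients $n^l/l!$ increase with $l$ and are $O(e^n/\sqrt n)$, so Abel summation also bounds it by $Ce^n|\zeta|^n/(\sqrt n|1-\zeta|)$. Since $|1-z\bar w|\ge|z-w|$, we get (2.10).

In the second claim, the directions with $u>L$ and the region $v>3L$ contribute $O(1/n)$ to both sides. In the remaining directions, (2.7) shows that $\Omega$ is given by $v>s+u+O(L^2/\sqrt n)$. Now $\frac\pi nK(z,z)$ is the probability that a sum of $n$ independent standard exponential variables exceeds $n|z|^2$. By Cramér's moderate deviation theorem, it equals $\bar\Phi(v)(1+O(L^3/\sqrt n))$ for $0\le v\le3L$. Integrate against $d^2z=|z|\,dv\,d\theta/(2\sqrt n)$, and use (2.1) and $N_n(s)\le L$. ∎

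Let $W$ be the restriction of $K$ to $\Omega$, so that $\mathbb P(V_n\le s)=\det(1-W)$. For a finite rank kernel with Hilbert–Schmidt norm $\|W\|_2\le1$, [6, (20)] states that
$$\det(1-W)=e^{-\operatorname{Tr}W}\big(1+O(\|W\|_2)\big).\tag{2.11}$$
By (2.8)–(2.10), $\|W\|_2^2\le n^{-1/8+o(1)}$. Together with Lemma 2.2, this proves Proposition 1 for the complex Ginibre ensemble.

### 2.3. The real Ginibre case

Here $\Omega$ is invariant under conjugation. By [6, (49)–(51)], the probability that it contains no non-real eigenvalue is $\det(1-W)^{1/2}$, where $W$ is now the kernel
$$\begin{pmatrix}S(z,w)&-iS(z,\bar w)\\-iS(\bar z,w)&S(w,z)\end{pmatrix}$$
on $\Omega\cap\{\Im z>0\}$. The function $S$ satisfies [6, (54), (57)]
$$|S(z,w)|^2\lesssim\frac{n|z-\bar w|^2\,|K(z,w)|^2}{(1+\sqrt n|\Im z|)(1+\sqrt n|\Im w|)},\qquad \frac{S(z,z)}{K(z,z)}=1+O\Big(\frac1{1+\sqrt n\,\Im z}\Big),$$
the second for $\Im z>0$. Since $|z-\bar w|^2=|z-w|^2+4\Im z\,\Im w$, the bound (2.10) gives
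$$|S(z,w)|^2\lesssim\varrho(z)\varrho(w)\Big(\frac1{1+\sqrt n|z-w|}+\frac1{1+\sqrt n|\Im z|}\Big)\qquad(z,w\in\Omega).$$
By (2.8) and (2.9), both $\|W\|_2^2$ and $|\operatorname{Tr}W-\int_\Omega K(z,z)d^2z|$ are at most $n^{-1/8+o(1)}$. Lemma 2.2 and (2.11) then yield $\det(1-W)^{1/2}=e^{-N_n(s)}+O(n^{-1/20})$.

It remains to exclude real eigenvalues. By the formula of Edelman, Kostlan and Shub [9, Section 4], those of $\sqrt nX$ have intensity at most
$$\frac{\Gamma(n-1,x^2)}{\sqrt{2\pi}\,\Gamma(n-1)}+\frac{|x|^{n-1}e^{-x^2/2}}{2^{n/2}\Gamma(n/2)} .$$
By Chernoff's bound and Stirling's formula, the real eigenvalues of $X$ thus have intensity $\lesssim\sqrt{\varrho(x)}$ for $|x|\ge1$. The integral of this over $|x|>t$ is $O(e^{-s^2/8})$, which is at most $n^{-1/16+o(1)}$. This proves Proposition 1 for $\beta=1$.

## 3. Proof of Theorem 1

Let $\theta$ have density $\frac{\beta\sqrt n}{4\pi}\psi(s_n+u(\theta))$, and put $Y=s_n+u(\theta)$. We write $\mathsf P$ and $\mathsf E$ for this auxiliary randomness. By (2.1), (2.4) and Taylor's formula,
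$$N_n(s_n+w)=\mathsf E\,\frac{\psi(Y+w)}{\psi(Y)}=e^{-(1+O(1/L))w^2/2}\;\mathsf E\,e^{-wq(Y)}\qquad(|w|\le1).\tag{3.1}$$
Set
$$a_n=\mathsf E\,q(Y)=-N_n'(s_n),\qquad F_n(x)=\mathbb P\big(a_n(V_n-s_n)\le x\big),\qquad D_n=\log\frac{m(Ln^{-1/2})}{m(L^{-1}n^{-1/2})}.$$
The following expansion serves for both distances.

**Proposition 2.** *Along any sequence of $n$ on which $D_n=o(\sqrt L)$,*
$$\gamma_n(F_n-\Lambda)\to\tfrac12x^2\Lambda'(x)\quad\text{in }L^1(\mathbb R)\text{ and in }L^\infty(\mathbb R).$$

*Proof.* Keeping only the directions with $u\le2/L$ in the identity $N_n(s_n)=1$ gives
$$\sqrt n\,m(L^{-1}n^{-1/2})\,\psi(s_n)\lesssim1.\tag{3.2}$$
Splitting at $u=2L$ and using (2.2), we get, uniformly in $y\ge0$,
$$\mathsf P\big(s_n(Y-s_n)\ge y\big)\le\big(\sqrt n\,m(Ln^{-1/2})\,\psi(s_n)+o(1)\big)e^{-y}\lesssim e^{D_n-y}.\tag{3.3}$$
The first inequality in (3.3) at $y=0$, together with (3.2), shows that $s_n^2=\gamma_n+O(D_n+\log L)$. By (2.1) and (3.3), $a_n=s_n+O((1+D_n)/s_n)$. Hence $a_n^2\sim s_n^2\sim\gamma_n$.

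The variable $\zeta=q(Y)/a_n-1$ has mean zero. By (2.1) and (3.3), $L|\zeta|$ is stochastically dominated by $C(1+D_n+\mathsf e)$, where $\mathsf e$ is a standard exponential variable. So, uniformly for $|x|\le L^{1/4}$,
$$\mathsf Ee^{-x\zeta}=1+O\big(x^2\,\mathsf E\,\zeta^2e^{|x\zeta|}\big)=1+O\big(x^2(1+D_n)^2/L^2\big)=1+o(1)\,x^2/L.$$
Put $G_n(x)=\exp(-N_n(s_n+x/a_n))$. Taking $w=x/a_n$ in (3.1), we obtain
$$G_n(x)=\Lambda\Big(x+(1+o(1))\frac{x^2}{2\gamma_n}\Big)\qquad\text{uniformly for }|x|\le L^{1/4}.\tag{3.4}$$
Since $\Lambda'(x)+|\Lambda''(x)|\lesssim e^{-|x|}$, the mean value theorem gives the asserted convergence for $G_n$ on this interval.

For $x>0$, (2.2) gives $1-G_n(x)\le e^{-s_nx/a_n}\le e^{-x/2}$. Convexity gives $N_n(s_n-x/a_n)\ge1+x$, so $G_n(-x)\le e^{-x}$. The region $|x|>L^{1/4}$ is therefore negligible. Finally, Proposition 1 and Lemma 2.1 show that $\|F_n-G_n\|_p\lesssim n^{-1/40}$ for $p=1,\infty$. ∎

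### 3.1. The best scaling constants

We stay on a sequence with $D_n=o(\sqrt L)$. The quantity $\Delta_{n,p}(h)$ is the infimum of $\|F_n((1+\alpha)x+b)-\Lambda(x)\|_p$ over $\alpha>-1$ and $b\in\mathbb R$. If $(\alpha,b)\to0$ as $n\to\infty$, Proposition 2 gives, in $L^p$,
$$F_n((1+\alpha)x+b)-\Lambda(x)=\Big(\frac{x^2}{2\gamma_n}+\alpha x+b\Big)\Lambda'(x)+o\big(\gamma_n^{-1}+|\alpha|+|b|\big).$$
The functions $\Lambda'$, $x\Lambda'$ and $x^2\Lambda'$ are linearly independent, so the main term has norm $\asymp\gamma_n^{-1}+|\alpha|+|b|$ and dominates the error. The left side therefore has norm at least $(\kappa_p+o(1))/\gamma_n$. Equality holds when $(\gamma_n\alpha,\gamma_nb)$ is a minimizer in the definition of $\kappa_p$.

Now take $(\alpha,b)$ attaining the infimum up to $1/n$. Both $F_n(x)$ and $F_n((1+\alpha)x+b)$ converge weakly to $\Lambda$, so $(\alpha,b)\to0$ by the convergence of types theorem. Hence $\Delta_{n,p}(h)=(\kappa_p+o(1))/\gamma_n$.

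### 3.2. The exceptional set

Let $E=\{n\ge3:D_n>\sqrt L/\log L\}$, and put $f(\ell)=-\log m(e^{-\ell/2})$. This function is nondecreasing, and $0\le f(\ell)\le\ell_+/4+1$ by (2.3). Moreover
$$D_n=f(L+2\log L)-f(L-2\log L).$$
For $T\ge2$ put $d=\lceil2\log(2T)\rceil+1$. Each unit interval of values of $L$ contributes $O(1)$ to $\sum1/n$, so
$$\sum_{n:\ T\le L<2T}\frac{D_n}n\lesssim\sum_{0\le j\le2T}\big(f(j+d)-f(j-d)\big)\le2d\,f(2T+d)\lesssim T\log T .$$
The elements of $E$ in this range thus contribute $O(\sqrt T\log^2T)$ to $\sum1/n$. Summing over dyadic $T$ gives the stated bound.

If $m(\varepsilon)\asymp\varepsilon^\alpha$, then $D_n=O(\log L)$, so $E$ is finite, and $\gamma_n=(1-\alpha)L+O(1)$. For $|z|$ we have $\alpha=0$, and for $\Re z$ we have $\alpha=1/2$. Theorem 1 is proved. ∎

**Remark 3.1.** For the spectral radius, the quadratic term in (3.4) is half the one displayed in [13, Lemma 2.4]. This does not matter at order $\log\log n/\log n$, but it changes the constant at order $1/\log n$. We use no estimate from [13].

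## 4. Proof of Proposition 1 for the IID case

The comparison in [8] goes through Girko's formula, with test functions adapted to the two classical statistics. To handle all gauges at once, we detect eigenvalues through the maximum principle for the resolvent norm, a standard fact about pseudospectra [20].

Fix a small $\tau\in(0,1/100]$, and put $R=1+n^{-1/2+\tau}$ and $\mathcal A=\{1\le|z|\le R\}$. Let $\lambda(z)$ be the least singular value of $X-z$, and let $\lambda(B)=\min_{z\in B}\lambda(z)$ for compact $B$. Set
$$G=G^z(i\eta)=\begin{pmatrix}-i\eta&X-z\\(X-z)^*&-i\eta\end{pmatrix}^{-1}.$$
We write $A\prec A'$ if $\mathbb P(A>n^\epsilon A')\lesssim n^{-D}$ for all $\epsilon,D>0$. Two published inputs are needed.

**(a) The local law** ([2, Theorem 5.2] and [5, Proposition 1], as stated in [7, Theorem 2.6 and (2.19)]). For $z\in\mathcal A$ and $n^{-1}\le\eta\le n^{-3/4}$,
$$|G_{jl}|\prec(n\eta)^{-1}\quad\text{if }|j-l|\ne n,\qquad|G_{jl}|\prec1\quad\text{if }|j-l|=n.\tag{4.1}$$
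The constants depend only on the moment bounds for $\xi$. No density is needed; see [2, Remark 2.2].

**(b) The least singular value** ([7, Proposition 2.7]). For the complex Ginibre ensemble, if $\delta=|z|^2-1$ satisfies $n^{-1/2}\ll\delta\ll1$ and $y\le C/(n\delta^2)$, then
$$\mathbb P\big(\lambda(z)\le y\delta^{3/2}\big)\lesssim y^2(n\delta^2)^{4/3}e^{-n\delta^2(1+O(\delta))/2}.\tag{4.2}$$

The next lemma combines the two-moment edge comparison of [5] with a smoothed maximum, as in [4], and the interpolation of [14].

**Lemma 4.1.** *Let $\mathbb P,\mathbb P'$ be two ensembles satisfying Assumption 1.1 with $\beta=2$. Uniformly over nonempty compact $B\subset\mathcal A$ and $n^{-0.81}\le\eta\le n^{-0.8}$,*
$$\mathbb P(\lambda(B)\le\eta)\le\mathbb P'(\lambda(B)\le n^{0.002}\eta)+O(n^{-1/20}).$$

*Proof.* Take an $\eta$-net $\mathcal Z\subset B$ with at most $n^2$ points, and let $M=10^4$. With $\lambda_j(z)$ the singular values of $X-z$, put
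$$Q_z(\eta)=\eta\,\Im\operatorname{Tr}G^z(i\eta)=\sum_{j=1}^n\frac{2\eta^2}{\lambda_j(z)^2+\eta^2},\qquad\Theta=\sum_{z\in\mathcal Z}(3Q_z(\eta))^M .$$
If $\lambda(B)\le\eta$, then $\lambda(z)\le2\eta$ at a point of the net, so $\Theta\ge1$. If $\lambda(B)>\eta':=n^{0.002}\eta$, then $Q_z(\eta)\le2n^{-0.004}Q_z(\eta')$ on the net. Since $Q_z(\eta')\prec1$ by (4.1), in this case $\Theta\le1/2$ outside an event of probability $O(1/n)$.

Fix a smooth $F:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. It suffices to prove
$$|\mathbb EF(\Theta)-\mathbb E'F(\Theta)|\lesssim n^{-1/20}.$$

Let $x,x'$ have the two entry laws. Let $X^\vartheta$ be an independent i.i.d. matrix whose entry law is their mixture with weights $\vartheta$ and $1-\vartheta$. Then (4.1) holds for $X^\vartheta$ uniformly in $\vartheta\in[0,1]$. Write $f_{ab}(w)$ for the value of $F(\Theta)$ when the $(a,b)$ entry of $X^\vartheta$ is replaced by $w$. We have
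$$\frac d{d\vartheta}\mathbb EF(\Theta(X^\vartheta))=\sum_{a,b}\mathbb E\big[f_{ab}(x)-f_{ab}(x')\big].\tag{4.3}$$

Let $I=\{a,n+b\}$. Put $\Psi=n^{-0.19}$ if $a\ne b$, and $\Psi=1$ if $a=b$. By (4.1), the $2\times2$ block of $G$ on $I$ satisfies $\|G_{II}\|\prec\Psi$. Replacing the entry by $w$ turns this block into $(1+G_{II}P)^{-1}G_{II}$, where $\|P\|=|w-x_{ab}|$. The same bound therefore holds simultaneously for all $|w|\le n^{-1/4}$ and $z\in\mathcal Z$.

Let $\partial^j$ be a derivative of order $1\le j\le3$ in $(\Re w,\Im w)$. Then $\partial^jQ_z$ is a sum of terms
$$\pm\eta\,\Im\operatorname{Tr}(G^2P_1GP_2\cdots GP_j),$$
where each $P_i$ has norm $1$ and is supported on $I\times I$. The Ward identity gives $\eta|(G^2)_{ll'}|\le(\Im G_{ll}\,\Im G_{l'l'})^{1/2}$. Hence $|\partial^jQ_z|\prec\Psi^j$.

The derivatives of $F$ vanish unless $\Theta\le1$. In that case every $3Q_z\le1$, and Hölder's inequality gives $\sum_z(3Q_z)^{M-3}\le n^{6/M}$, so that $|\partial^j\Theta|\prec n^{6/M}\Psi^j$. Consequently
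$$\sup_{|w|\le n^{-1/4}}|\partial^3f_{ab}(w)|\prec n^{18/M}\Psi^3 .$$
These derivatives are also bounded deterministically, for all $w$, by a power of $n$. So the exceptional events, including $\max(|x|,|x'|)>n^{-1/4}$, are negligible.

Expand $f_{ab}$ at $0$ to second order. The real and imaginary parts of $x$ and $x'$ have the same joint moments up to order two, so only the remainders survive in (4.3). Their sum is at most
$$n^{18/M+o(1)}\,n^{-3/2}\,\big(n^2n^{-0.57}+n\big)\lesssim n^{-1/20}.\qquad∎$$

Fix $s$ as in (2.6), and put $U=\Omega\cap\{|z|<R\}$. Then $\overline U\subset\mathcal A$.

**Lemma 4.2.** *For the complex Ginibre ensemble, $\mathbb P(\lambda(\partial U)\le n^{-0.806})\lesssim n^{-1/20}$.*

*Proof.* Put $\eta=n^{-0.806}$ and $r=n^{1/4}\eta$, and let $T$ be the closed $r$-neighbourhood of $\partial U$. On $T$ we have $s-1\le v\le3n^\tau$. We claim that
$$\int_Tne^{-v^2/2}\,d^2z\lesssim L^2\sqrt n\,r=L^2n^{-0.056}.\tag{4.4}$$
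The part of $T$ within distance $r$ of $\{|z|=R\}$ has $v\ge n^\tau$ and is negligible. The rest lies in $\{|h-t|\le r\}$ and meets each ray from $0$ in length at most $4r$. There (2.7) gives $s+u\le v+2\sqrt nr$, so $e^{-v^2/2}\lesssim e^{-(s+u)^2/2}$. Now (2.8) proves (4.4). Since $K(z,z)\lesssim\varrho(z)$, the probability that $T$ contains an eigenvalue is $O(L^2n^{-0.056})$.

By (4.2), $\mathbb P(\lambda(z)\le x)\lesssim x^2n^{3/2}e^{-v^2/2}$ for $z\in T$ and $x\le2\eta$. The function
$$\Upsilon(z)=\big(2\eta\|(X-z)^{-1}\|-1\big)_+$$
therefore satisfies
$$\mathbb E\Upsilon(z)=\int_1^\infty\mathbb P(\lambda(z)<2\eta/y)\,dy\lesssim r^2\,ne^{-v^2/2}.$$
It is subharmonic off the spectrum. So if $T$ contains no eigenvalue and $\lambda(z_0)\le\eta$ for some $z_0\in\partial U$, then $\int_T\Upsilon\ge\pi r^2\Upsilon(z_0)\ge\pi r^2$. Markov's inequality and (4.4) finish the proof. ∎

*Proof of Proposition 1.* Let $\mathbb P,\mathbb P'$ be the given ensemble and the complex Ginibre ensemble, in either order. Lemmas 4.1 and 4.2 show that under both of them
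$$\{\lambda(\partial U)\le n^{-0.808}\}\quad\text{has probability }O(n^{-1/20}).\tag{4.5}$$
By the maximum principle, either $\lambda(\overline U)=0$ or $\lambda(\overline U)=\lambda(\partial U)$. Lemma 4.1 with $\eta=n^{-0.81}$, followed by (4.5), thus gives
$$\mathbb P(\lambda(\overline U)=0)\le\mathbb P'(\lambda(\overline U)\le n^{-0.808})+O(n^{-1/20})\le\mathbb P'(\lambda(\overline U)=0)+O(n^{-1/20}).$$
The events $\{\lambda(\overline U)=0\}$ and $\{V_n>s\}$ differ only if $\lambda(\partial U)=0$ or $\max_i|\sigma_i|\ge R$. By (4.5) and (2.5), the two probabilities of $\{V_n>s\}$ agree up to $O(n^{-1/20})$. Section 2.2 completes the proof. ∎

## 5. How the gauge affects the limit law and the rate

### 5.1. Proof of Theorem 2(1) and (3)

Let $\nu_n$ be the law of $Y/\sqrt L$. It is supported in $[s_n/\sqrt L,\infty)$, and
$$\nu_n((y,\infty))\le\sqrt n\,\psi(y\sqrt L)\lesssim L^{-1}n^{(1-y^2)/2}\qquad(y\ge1).$$
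Every subsequence therefore has a further subsequence on which $\nu_n$ converges, together with its Laplace transform, to a probability measure $\nu$ on $[\liminf s_n/\sqrt L,\,1]$. By (3.1) with $w=x/\sqrt L$ and Proposition 1, along this subsequence
$$\sqrt L\,(V_n-s_n)\Rightarrow\Lambda_\nu.\tag{5.1}$$
Together with (2.4) and the convergence of types theorem, this proves (1) for general gauges.

Let $h$ be $C^k$. There are two cases.

* At some zero of $g$, all derivatives of order less than $k$ vanish. Then $m(\varepsilon)\gtrsim\varepsilon^{1/k}$, so $N_n(s)\gtrsim n^{c_k^2/2}\psi(s+1)$. Hence $\liminf s_n/\sqrt L\ge c_k$.
* Every zero of $g$ has order less than $k$. Then the zeros are isolated, hence finite in number, and $m(\varepsilon)\asymp\varepsilon^{1/j}$, where $j$ is the largest order. By Theorem 1, the only limit type is $\Lambda=\Lambda_{\delta_1}$.

This proves (1). If $h$ is $C^\infty$, then either all zeros have finite order and Theorem 1 applies, or the first case holds for every $k$ and $\nu_n\to\delta_1$. This proves (3). ∎

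### 5.2. Construction of the norms

Call a family $(\mu_n)$ of positive measures *$(k,\delta)$-admissible*, where $k\ge2$ and $\delta>0$, if for all large $n$ the measure $\mu_n$ has mass at most $2$ and is carried by at most $L$ points of $[(c_k+\delta)\sqrt L,\,(1-\delta)\sqrt L]$. Write
$$\Xi_\mu(w)=\int\frac{\psi(y+w)}{\psi(y)}\,\mu(dy).$$
The next lemma realizes countably many such families in one norm. Using widely separated scales for this purpose is classical in the theory of partial attraction; see Green [11] for independent maxima.

**Lemma 5.1.** *For $j\ge1$, let $(\mu_{j,n})_n$ be $(k_j,\delta_j)$-admissible, with $k_j$ nondecreasing, and let thresholds $n_j^0$ be given. There are a norm $h$, of class $C^{k_j}$ for every $j$ and with $h(\bar z)=h(z)$, and increasing integers $n_j\ge n_j^0$, with the following property. For $n=n_j$ and $b_j=(c_{k_j}+\delta_j)\sqrt L$,*
$$\sup_{w\ge-1}\big|\mathbb P(V_n\le b_j+w)-\exp(-\Xi_{\mu_{j,n}}(w))\big|\le n^{-\delta_j/2}+Cn^{-1/20},$$
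*where $C$ is the constant in Proposition 1.*

*Proof.* We construct smooth, even, $\pi$-periodic functions $f_j\ge0$ and decreasing numbers $\omega_j>0$ such that $f_j=0$ on $[-\omega_j,\omega_j]$. Start with $\omega_0=n_0=1$. At step $j$, drop the index $j$ from $k_j,\delta_j,b_j$, write $\mu_{j,n}$ as masses $p_i$ at points $y_i$, and set
$$\omega=Ln^{-1/(2k)},\qquad\ell_i=\frac{\pi p_i}{\beta\sqrt n\,\psi(y_i)}.$$
Since $y_i\le(1-\delta)\sqrt L$, we have $\sum_i\ell_i\to0$ as $n\to\infty$. Consider the step function on $[0,\pi/2]$ that equals

* $0$ on $[0,2\omega]$,
* $(y_i-b)/(2\sqrt n)$ on the consecutive intervals of lengths $\ell_i$ that follow,
* $L/\sqrt n$ on the rest.

Extend it evenly and $\pi$-periodically. Convolve it with a fixed smooth even mollifier scaled to $[-\omega,\omega]$, and call the result $f_j$. Then $f_j=0$ on $[-\omega,\omega]$, and
$$\|f_j\|_{C^k}:=\sum_{l\le k}\|f_j^{(l)}\|_\infty\le C_kLn^{-1/2}\omega^{-k}=C_kL^{1-k}\to0 .$$
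Choose $n=n_j>\max(n_{j-1},n_j^0)$ so large that
$$3\omega+\sum_i\ell_i\le\omega_{j-1},\qquad\|f_j\|_{C^k}\le2^{-j-2}n_{j-1}^{-2},$$
and that the last inequality in (5.2) below holds. Put $\omega_j=\omega$.

Now let $g=\sum_jf_j$ and $h(re^{i\theta})=r(1-g(\theta))$. The function $g$ is $C^{k_j}$ for every $j$, with $g\ge0$, $g(0)=0$ and $\|g\|_{C^2}\le1/4$. The Hessian of $h$ has eigenvalues $0$ and $(1-g-g'')/r>0$. So $h$ is a normalized norm, invariant under conjugation.

We compute $N_n(b+w)$ for $n=n_j$ and $w\ge-1$. The sum $\sum_{i>j}f_i$ is at most $n^{-2}$, so dropping it changes $N_n$ by $O(1/n)$. By symmetry, $N_n$ is four times the contribution of $[0,\pi/2]$. On $[\omega_{j-1},\pi/2]$ we have $u\ge2L$. On $[0,\omega_{j-1}]$ the earlier $f_i$ vanish, and $f_j$ equals the step function outside a set of measure $O(L\omega)$. The $i$-th step contributes
$$\frac{\beta\sqrt n}{\pi}\,\ell_i\,\psi(y_i+w)=p_i\frac{\psi(y_i+w)}{\psi(y_i)} .$$
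The integrand never exceeds $\psi(b-1)$. Therefore
$$|N_n(b+w)-\Xi_{\mu_{j,n}}(w)|\le C'\big(\sqrt n\,L\omega\,\psi(b-1)+n^{-1}\big)\le n^{-\delta/2},\tag{5.2}$$
with $C'$ absolute. The last inequality holds for large $n$, because
$$\sqrt nL\omega\,\psi(b-1)=n^{c_k^2/2-(c_k+\delta)^2/2+o(1)}$$
and $c_k>1/2$. Since Proposition 1 is uniform in the gauge, the lemma follows. ∎

Let $\nu$ be a finitely supported probability measure on $(c_k,1)$, and let $\mu_n$ be its image under $y\mapsto y\sqrt L$. This family is $(k,\delta)$-admissible for some $\delta>0$. By (2.1),
$$\exp\big(-\Xi_{\mu_n}(x/\sqrt L)\big)\to\Lambda_\nu(x)\quad\text{locally uniformly.}$$
Given such measures $\nu_j$ on $(c_{k_j},1)$ and any numbers $e_j>0$, Lemma 5.1 and the monotonicity of distribution functions thus provide a norm, and $n_j$ as large as we wish, with
$$\sup_x\Big|\mathbb P\big(\sqrt{\log n_j}\,(V_{n_j}-b_j)\le x\big)-\Lambda_{\nu_j}(x)\Big|\le e_j.\tag{5.3}$$

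*Proof of Theorem 2(2).* Take $k_j=k$ and $e_j=1/j$. Choose $(\nu_j)$ so that each of its tails is weakly dense in the probability measures on $[c_k,1]$. Every such measure $\nu$ is the limit of a subsequence of $(\nu_j)$. By (5.3), $\Lambda_\nu$ is then a limit law. These laws are not all of one type, so no affine rescaling of the full sequence has a nondegenerate limit. ∎

### 5.3. Proof of Theorem 3

**(1)** We choose $\mu_n$ so that $\Xi_{\mu_n}$ is almost exactly exponential. Put
$$\delta=\frac{1-c_k}4,\qquad a=\frac{1+c_k}2\sqrt L,\qquad w_0=\frac\delta2\sqrt L,\qquad d=L^{-1/2},\qquad\chi(y)=a^2e^{-a^2/2+ay}\psi(y).$$
Since $\psi''=\varphi$, two integrations by parts give
$$\int e^{ity}\chi(y)\,dy=e^{iat-t^2/2}\frac{a^2}{(a+it)^2}.$$
So $\chi$ is the density of $a+\mathsf g-\Gamma/a$, where $\mathsf g$ is standard normal and $\Gamma$ is an independent Gamma variable of shape $2$. It is a Schwartz function, and Poisson summation gives
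$$d\sum_{y\in d\mathbb Z}\chi(y+w)=1+O(e^{-2\pi^2L})\quad\text{uniformly in }w .$$
From $\varphi(x)\le e^{w_0^2/2-w_0|x|}$ and $w_0\le a/2$, we also get $\chi(y)\le4e^{w_0^2/2-w_0|y-a|}$.

Let $\mu_n$ give mass $d\,\chi(y)$ to each $y\in d\mathbb Z$ with $|y-a|\le2w_0$. This family is $(k,\delta)$-admissible. For $|w|\le w_0$, the omitted lattice points satisfy $|y+w-a|\ge w_0$. Hence
$$\Xi_{\mu_n}(w)=e^{-aw}\,d\sum_{y\in d\mathbb Z,\ |y-a|\le2w_0}\chi(y+w)=e^{-aw}\big(1+O(n^{-\delta^2/8})\big).$$
Apply Lemma 5.1 with this family at every step. For $n=n_j$ and $-a\le x\le aw_0$,
$$\big|\mathbb P(a(V_n-b_j)\le x)-\Lambda(x)\big|\lesssim n^{-\delta^2/8}.$$
Since $\Lambda(-a)+1-\Lambda(aw_0)\lesssim n^{-\delta^2/8}$, monotonicity extends this bound to all $x$. Lemma 2.1 then handles $p=1$. Any $c<\delta^2/8$ works.

**(2)** Take $k_j=j+1$, and let $\nu_j$ be uniform on two points of $(c_{k_j},1)$. By the convergence of types theorem,
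$$d_j=\inf_{a>0,\,b}\|\Lambda_{\nu_j}(a\,\cdot+b)-\Lambda\|_\infty>0 .$$
Apply (5.3) with $e_j=d_j/2$ and with $n_j$ so large that $\varepsilon_{n_j}\le d_j/2$. The resulting norm is $C^\infty$, and $\Delta_{n_j,\infty}(h)\ge d_j/2\ge\varepsilon_{n_j}$.

**(3)** The intensity bounds of Section 2 give $\mathbb P(V_n>s)\lesssim\sqrt ne^{-s^2/4}+e^{-s^2/8}$ for $s\ge1$. In particular,
$$\mathbb P(V_n>9\sqrt L)\lesssim n^{-10}.$$
Suppose that along a subsequence there are $a,b$, depending on $n$, with
$$\sup_s|\mathbb P(V_n\le s)-\Lambda(a(s-b))|<n^{-10}.$$
Pass to a further subsequence on which (5.1) holds. By the convergence of types theorem, $\nu$ is a point mass at some $y\le1$, and $a/\sqrt L\to y$ and $b-s_n\to0$. Then $1-\Lambda(a(9\sqrt L-b))\ge n^{-9-o(1)}$, which contradicts the last two displays. ∎
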